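\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{Pr}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Bounds for Stochastic Submodular Maximization\\ with Uniform Exchange Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximizing a monotone submodular function over a set system whose elements are independently active with probability $p$, where the state of an element is learned by a query.
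Maehara and Yamaguchi showed that if the system admits an $(\alpha,\beta)$-uniform exchange map, then constantly many rounds of queries recover nearly an $\alpha/(\alpha+\beta)$ fraction of the omniscient optimum.
A single round always recovers a $p$ fraction in expectation.

We prove that the better of these two guarantees is optimal for every $p\in(0,1)$ and every ratio $\alpha/\beta\in(0,1)$.
We construct systems with this ratio, in which $\alpha$ is a small constant independent of the size, where exceeding $\max\{p,\alpha/(\alpha+\beta)\}$ by a fixed $\epsilon>0$ takes a number of adaptive queries exponential in the rank.
The objective is the rank function of a partition matroid.
In particular, for $p\le 1/2$ there are domains on which every nonnegative linear objective has a $(1-\epsilon)$-approximation in constantly many rounds, while a submodular objective is limited to $1/2+\epsilon$.
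We also show that the corresponding threshold for linear objectives is $\max\{p,\alpha/\beta\}$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and Motivation}

An instance of \emph{stochastic maximization with queries} consists of a finite set $E$, a feasible domain $\D\subseteq 2^E$, an objective $f\colon 2^E\to\mathbb{R}_{\ge0}$, and a probability $p\in(0,1)$.
A hidden set $A$ of \emph{active} elements contains each element independently with probability $p$.
A strategy knows the instance and may ask, one element at a time, whether an element is active.
If $Q$ is the set of elements it asks about, we compare
\[
 \ALG=\max_{X\in\D}f(X\cap A\cap Q)
 \qquad\text{with}\qquad
 \OPT=\max_{X\in\D}f(X\cap A).
\]
The \emph{rank} of $\D$ is the largest cardinality of a feasible set.
One would like $\ALG$ to be close to $\OPT$ while $|Q|$ is only a constant times the rank.

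Blum et al.~\cite{blum} introduced this model for matchings.
Maehara and Yamaguchi~\cite{my} then identified a property of general domains that guarantees a good strategy.
Let $X,Y\in\D$, and let $R$ contain each element of $Y\setminus X$ independently with probability $p$.
An \emph{exchange map} is a possibly randomized rule that, given $R$, returns a set $X'\in\D$ with
\[
 X\cap Y\subseteq X'\subseteq X\cup R.
\]
(In~\cite{my} the rule is written as the pair $S=X'\setminus X$, $T=X\setminus X'$.)
It is \emph{$(\alpha,\beta)$-uniform} if
\[
 \P(y\in X')\ge\alpha\quad(y\in Y\setminus X),
 \qquad
 \P(x\notin X')\le\beta\quad(x\in X\setminus Y).
\]
The domain \emph{admits} an $(\alpha,\beta)$-uniform exchange map if every pair $X,Y\in\D$ has one, and $\rho=\alpha/\beta$ is called the \emph{uniformity}.

Suppose that $\rho\le1$ and that computation is free.
The main lemmas of~\cite{my} give a strategy that queries one feasible set per round and, in a number of rounds independent of the size of the instance, comes arbitrarily close to the factors
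\begin{equation}\label{eq:known}
 \rho\quad\text{for linear objectives},\qquad
 \frac{\rho}{1+\rho}=\frac{\alpha}{\alpha+\beta}\quad\text{for monotone submodular objectives}.
\end{equation}

The second factor looks improvable.
It comes from a local-search inequality, and at $\rho=1$ it equals the familiar $1/2$ of local search on a matroid, which other methods improve to $1-1/e$~\cite{ccpv}.
The closest impossibility result that we know of is also at $1-1/e$.
Dughmi, Kalayci, and Patel~\cite{dkp} showed that non-adaptive strategies with a constant number of queries per unit of rank cannot beat this value for coverage functions on uniform matroids, which have uniformity one.
This raises the following question.

\begin{problem}\label{prob}
What is the best approximation factor that follows from the uniformity of an exchange map?
In particular, does uniformity close to one give a factor close to $1-1/e$ for submodular objectives?
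\end{problem}

\subsection{Our Contribution}

We solve Problem~\ref{prob} for all $p,\rho\in(0,1)$.
Apart from the factor $p$, which is attainable on every domain, nothing better than \eqref{eq:known} is possible.
Our lower bounds allow randomization, full adaptivity, and unlimited computation.

\subsubsection{First Attempt with Volume Discounts}

Our instances consist of many disjoint \emph{groups}, each of which is an optimal solution when it is entirely active.
There are so many groups that one of them is entirely active.
A strategy sees few groups, however, and only about a $p$ fraction of each of those is active.
To do better than $p$ it has to mix groups.
We therefore need a domain in which mixtures are poor but exchanges are efficient.

A natural way to get one is to impose a budget and to give a discount on elements bought from the same group.
Feldman, Harshaw, and Karbasi~\cite{fhk} used such a concave cost for oracle lower bounds on $k$-extendible systems.
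With a slowly increasing discount, this idea settles the linear case.

\begin{theorem}[Linear Objective Case]\label{thm:linear}
For all $p,\rho,\epsilon\in(0,1)$ there are constants $\alpha,\beta,c\in(0,1]$ with $\alpha/\beta=\rho$ such that the following holds.
For every integer $m\ge1$ there is a hereditary domain of rank $\Theta(m)$ that admits an $(\alpha,\beta)$-uniform exchange map, on which, for $f(X)=|X|$, every strategy with at most $\exp(cm)$ queries satisfies
\[
 \ALG\le\bigl(\max\{p,\rho\}+\epsilon\bigr)\,\OPT
\]
with probability at least $1-2\exp(-cm)$.
\end{theorem}

Discounts alone seem too weak in the submodular case.
Suppose that every element covers one point and every group covers all $n$ points.
Then $\rho n$ random elements cover about $(1-e^{-\rho})n$ points, which is more than $\rho n/(1+\rho)$.
The domain must force elements from different groups to overlap more than random elements do.
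It must do so while allowing an efficient exchange between \emph{every} two feasible sets, even two that almost coincide.

\subsubsection{Main Result: Intersecting Templates}

\begin{theorem}[Submodular Objective Case]\label{thm:main}
For all $p,\rho,\epsilon\in(0,1)$ there are constants $\alpha,\beta,c\in(0,1]$ with $\alpha/\beta=\rho$ such that the following holds.
For every integer $m\ge1$ there are a hereditary domain of rank $\Theta(m)$ that admits an $(\alpha,\beta)$-uniform exchange map, and a partition matroid rank function $f$, for which every strategy with at most $\exp(cm)$ queries satisfies
\[
 \ALG\le\left(\max\left\{p,\frac{\alpha}{\alpha+\beta}\right\}+\epsilon\right)\OPT
\]
with probability at least $1-2\exp(-cm)$.
\end{theorem}

The construction has two ingredients.
First, the points to be covered are indexed by vectors $\omega\in\{-1,0,1\}^d$.
An exchange picks a random coordinate $j$, and takes $X\cup Y$ where $\omega_j=1$ and $X\cap Y$ where $\omega_j=-1$.
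This preserves an intersection property: if $\omega+\omega'\le0$ and both points are covered, then both are covered by one and the same group.
For a mixture of many groups this rarely happens, so the covered points form an almost intersecting family.
The value $\alpha/(\alpha+\beta)$ then arises as an Erd\H{o}s--Ko--Rado bound.

Second, this gadget has constant size, so on its own it is easy to solve.
We take $m$ copies and couple them by a convex penalty, under which a group can be used heavily only if it has a large share of one common probability vector.
The random error of an exchange enters the penalty only to second order, and a first-order gain coming from $\alpha<\beta$ pays for it.
This keeps $\alpha$ independent of $m$.

To state the consequences, call a factor $\chi$ \emph{attainable at $(p,\rho)$} if, for all $\alpha,\beta>0$ with $\alpha/\beta\ge\rho$, there is a constant $N$ with the following property.
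Every instance with a hereditary domain admitting an $(\alpha,\beta)$-uniform exchange map has a strategy with at most $N$ queries per unit of rank and $\E[\ALG]\ge\chi\,\E[\OPT]$.

\begin{corollary}\label{cor:exact}
For all $p,\rho\in(0,1)$, the supremum of the factors attainable at $(p,\rho)$ is $\max\{p,\rho\}$ for nonnegative linear objectives and $\max\{p,\rho/(1+\rho)\}$ for monotone submodular objectives.
\end{corollary}

\begin{corollary}\label{cor:half}
For all $p\in(0,1/2]$ and $\epsilon\in(0,1)$ there is a family of domains of unbounded rank with the following two properties.
Every nonnegative linear objective has a $(1-\epsilon)$-approximation in expectation that queries a constant number of feasible sets.
For some monotone submodular objective, a $(1/2+\epsilon)$-approximation in expectation needs a number of queries exponential in the rank.
\end{corollary}

These results determine what the uniformity alone implies.
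The constant $\alpha$ in our examples is very small, and the endpoint $\rho=1$ is not covered.
We make no claim of tightness for particular classes such as matroids or $k$-exchange systems.
Our ground sets have size $\exp(\Theta(m))$, so the query bound can also be read as $|E|^{\Omega(1)}$.

\subsection{Other Related Work}

For weighted matching, Behnezhad and Derakhshan~\cite{bd} obtained a non-adaptive $(1-\epsilon)$-approximation with constantly many queries per vertex, and Derakhshan, Ghasemi, and Yu~\cite{dgy} recently reduced this number to $O_\epsilon(1/p)$.
Dughmi et al.~\cite{dkp} gave non-adaptive strategies for other packing constraints, including submodular objectives, by means of contention resolution.

Related barriers are known for deterministic problems in oracle models.
For $k$-extendible systems, the bounds of~\cite{fhk} are $1/k$ for linear objectives and $1-e^{-1/k}$ for submodular ones.
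Bruggmann and Zenklusen~\cite{bz} showed that a linear optimization oracle does not suffice for approximate submodular maximization.
In our setting the whole instance is known, and only the states of the elements are hidden.

Two of our tools adapt known arguments.
Lemma~\ref{lem:hoffman} is Hoffman's eigenvalue bound, used as in Friedgut's treatment of intersecting families under biased measures~\cite{friedgut}.
Lemma~\ref{lem:small} is a hypercontractive inequality for monotone functions that does not deteriorate as the bias tends to zero.
Nourdin, Peccati, and Yang~\cite{npy} established this phenomenon on the Poisson space.
We prove the discrete form that we need by the standard two-function induction (see~\cite{odonnell}).

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and compare vectors coordinatewise.
A domain is \emph{hereditary} if it is closed under taking subsets.
All objectives satisfy $f(\emptyset)=0$.
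A \emph{constant} may depend on $p,\rho,\epsilon$, but not on $m$.

We use two elementary operations on exchange maps.
\begin{itemize}[leftmargin=*]
\item \emph{Slowing down.}
Suppose that a pair has an $(\alpha_0,\beta_0)$-uniform map with $\alpha_0/\beta_0\ge\rho$, and let $\alpha\le\alpha_0$.
Applying the map with probability $\alpha/\alpha_0$, and returning $X$ otherwise, gives an $(\alpha,\alpha/\rho)$-uniform map.
\item \emph{Releasing.}
Let $Z\subseteq Y$ and $q\le p^{|Z|}$.
With an independent coin we can form an event of probability exactly $q$ on which $Z\setminus X\subseteq R$.
We say that $Z$ is \emph{released with probability $q$}.
These events are independent for disjoint sets $Z$.
\end{itemize}

The next lemma contains everything we need about strategies.

\begin{lemma}\label{lem:groups}
Let $\theta\in(0,1]$, and let $s,n$ be positive integers with $s\ge4n/\theta^2$.
Suppose that $E$ is partitioned into $M\ge mp^{-ms}$ groups, each group into $m$ parts of at most $s$ elements, and each part into at most $n$ \emph{cells}.
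Define the \emph{excess} of a group as the sum of $\max\{|A\cap C|-p|C|,0\}$ over its cells $C$.
Let $c=\theta^2/4$.
For every strategy with at most $\exp(cm)$ queries, with probability at least $1-2\exp(-cm)$, some group is entirely active and every group that meets $Q$ has excess at most $\theta ms$.
\end{lemma}

\begin{proof}
The probability that no group is entirely active is at most $(1-p^{ms})^M\le\exp(-m)$.

A cell $C$ contributes at most $\sqrt{|C|}$ to the expected excess, so a part contributes at most $\sqrt{ns}\le\theta s/2$.
The contributions of the $m$ parts are independent and lie in $[0,s]$.
By Hoeffding's inequality, a fixed group has excess greater than $\theta ms$ with probability at most $\exp(-\theta^2m/2)=\exp(-2cm)$.
When a query enters a group for the first time, the states in that group are independent of the history.
A union bound over the queries finishes the proof.
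\end{proof}

For the rest of this section, fix $0<a<b$ with $a+b<1$, and let $\rho_0=a/b$.
Let $\mu$ be the product measure on $\Omega=\{-1,0,1\}^d$ under which a coordinate is $1$ with probability $a$ and $-1$ with probability $b$.
A \emph{random opposed pair} $(\omega,\omega')$ is drawn independently in each coordinate as follows:
\[
\begin{array}{c|cccc}
 (\omega_j,\omega'_j)&(0,0)&(1,-1)&(-1,1)&(-1,-1)\\ \hline
 \text{probability}&1-a-b&a&a&b-a
\end{array}
\]
Both $\omega$ and $\omega'$ have distribution $\mu$, and always $\omega+\omega'\le0$.
Expectations and norms of functions on $\Omega$ refer to $\mu$.

\begin{lemma}\label{lem:hoffman}
Every $v\colon\Omega\to\mathbb{R}$ satisfies
$\E[v(\omega)v(\omega')]+\rho_0\E[v^2]\ge(1+\rho_0)\E[v]^2$.
\end{lemma}

\begin{proof}
The operator $v\mapsto\E[v(\omega')\mid\omega]$ is self-adjoint on $L^2(\mu)$ and fixes the constants.
For $d=1$, the underlying chain keeps $0$ fixed, moves $1$ to $-1$, and moves $-1$ to $1$ with probability $\rho_0$.
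Its eigenvalues are $1,1,-\rho_0$.
All eigenvalues of the $d$-th tensor power are therefore at least $-\rho_0$.
Applying this to $v-\E[v]$ gives $\E[v(\omega)v(\omega')]-\E[v]^2\ge-\rho_0(\E[v^2]-\E[v]^2)$.
\end{proof}

\begin{lemma}\label{lem:small}
If $W\subseteq\Omega$ is upward closed, then $\P(\omega\in W,\ \omega'\in W)\le\mu(W)^{1+\rho_0/4}$.
\end{lemma}

\begin{proof}
Let $r=2-\rho_0/2$.
Since $2/r\ge1+\rho_0/4$, it suffices to prove
\begin{equation}\label{eq:hyper}
 \E[g(\omega)g'(\omega')]\le\|g\|_r\|g'\|_r
\end{equation}
for all nonnegative nondecreasing functions $g,g'$.
The case $d=1$ implies the general case by induction.
Indeed, condition on $(\omega_d,\omega_d')$ and apply \eqref{eq:hyper} to the other coordinates.
The resulting factors $\|g(\cdot,\omega_d)\|_r$ and $\|g'(\cdot,\omega'_d)\|_r$ are nondecreasing functions of one coordinate, to which the case $d=1$ applies.

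Let $d=1$ and $a'=a/(1-b+a)\le1/2$.
Put $\bar g=a'g(-1)+(1-2a')g(0)+a'g(1)$ and
\[
 J(g)=(b-a)g(-1)^2+(1-b+a)\bar g^2 .
\]
Conditioned on $(\omega,\omega')\ne(-1,-1)$, we have $\omega'=-\omega$, and $\omega$ takes each of the values $\pm1$ with probability $a'$.
As $g(\omega)$ is nondecreasing and $g'(-\omega)$ is nonincreasing, the conditional expectation of their product is at most $\bar g\,\bar g'$.
Hence, by the Cauchy--Schwarz inequality,
\[
 \E[g(\omega)g'(\omega')]\le(b-a)g(-1)g'(-1)+(1-b+a)\bar g\,\bar g'\le\sqrt{J(g)J(g')}.
\]

It remains to show $J(g)\le\|g\|_r^2$.
Replacing $g(0)$ and $g(1)$ by their $\mu$-weighted average preserves $J(g)$ and does not increase $\|g\|_r$.
Unless $g=0$, we may thus scale so that $g(0)=g(1)=1$ and $g(-1)=t\in[0,1]$.
Then $\bar g=1-a'(1-t)$, and expanding gives
\[
 J(g)=1-b(1-t^2)-a(1-a')(1-t)^2\le1-b(1-t^2)-\frac a2(1-t)^2 .
\]
By concavity, $z^{r-1}-z\le(2-r)(1-z)$ for $z\in[0,1]$.
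Integrating over $[t,1]$ and multiplying by two gives $\frac2r(1-t^r)\le(1-t^2)+(2-r)(1-t)^2$.
Using Bernoulli's inequality and $b(2-r)=a/2$, we conclude that
\[
 \|g\|_r^2=\bigl(1-b(1-t^r)\bigr)^{2/r}\ge1-\frac{2b}{r}(1-t^r)\ge1-b(1-t^2)-\frac a2(1-t)^2\ge J(g).\qedhere
\]
\end{proof}

\section{Proof of Main Theorems}

In this section we define the two domains and bound the value that a strategy can obtain.
Their exchange maps are constructed in Section~\ref{sec:maps}.

\subsection{Linear Objective Case}\label{sec:linear}

Choose $\rho_0<1$ with $\max\{p,\rho\}<\rho_0\le\max\{p,\rho\}+\epsilon/2$, and $\eta\in(0,1)$ with $(1-\eta)^4\rho_0\ge\rho$.
Let $\theta=(\epsilon/2)\rho_0^{1/\eta}$ and $s=\lceil4/\theta^2\rceil$.
The ground set has $\lceil mp^{-ms}\rceil$ groups, each consisting of $m$ cells of $s$ elements.
Define
\[
 g(z)=\min\{z,\ \rho_0m^{\eta}z^{1-\eta}\}\qquad(0\le z\le m).
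\]
This function is increasing and concave, $g(z)=z$ for $z\le z_0:=\rho_0^{1/\eta}m$, and $g(m)=\rho_0m$.
For $z>0$ its left derivative $g'$ satisfies
\begin{equation}\label{eq:slope}
 1\ge g'(z)\ge(1-\eta)\frac{g(z)}z\ge(1-\eta)\rho_0 .
\end{equation}
The price of a set $\mathcal X$ of cells is $\Phi(\mathcal X)=\sum_ig(z_i)$, where $z_i$ is the number of its cells in group $i$.
Writing $\widehat X$ for the set of cells that meet $X$, let
\[
 \D_{\mathrm{lin}}=\{\,X\subseteq E:\Phi(\widehat X)\le\rho_0m\,\}.
\]
This domain is hereditary and contains every group.
Since $g(z)\ge\rho_0z$, its rank is $ms$.

\begin{lemma}\label{lem:map-linear}
For some constant $\alpha\in(0,\rho]$, the domain $\D_{\mathrm{lin}}$ admits an $(\alpha,\alpha/\rho)$-uniform exchange map.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The exchange map is given by Lemma~\ref{lem:map-linear}.
Suppose that the event of Lemma~\ref{lem:groups}, with $n=1$, occurs.
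Then $\OPT=ms$.
Any $z$ cells of one group contain at most $s\min\{z,pz+\theta m\}$ elements of $A\cap Q$.
If $z\le z_0$, this is at most $sg(z)$.
If $z>z_0$, then $pz\le g(z)$ and $\theta m=(\epsilon/2)z_0\le(\epsilon/2)g(z)$.
Summing over the groups gives
\[
 \ALG\le(1+\epsilon/2)\rho_0ms\le(\max\{p,\rho\}+\epsilon)\,\OPT.\qedhere
\]
\end{proof}

\subsection{Submodular Objective Case}\label{sec:sub}

\paragraph{Constants.}
Let $\xi=\epsilon/10$.
Choose a rational $\rho_0\in(\rho,1)$ with $\rho_0\le\rho+\xi$, and put
\[
 \tau=\max\left\{p,\frac{\rho_0}{1+\rho_0}\right\}.
\]
We choose the remaining constants in the following order.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $0<\eta\le(1-\rho_0)/4$ satisfies $\rho_0(1-2\eta)/(1+\eta)\ge\rho$.
\item $0<\delta\le\xi$ satisfies $12(6\delta)^{\rho_0/4}\le\xi^3$.
\item $K$ is an integer with $K\ge4/(\xi\delta^2)$.
\item $b$ is rational with $0<b\le(1-\rho_0)/(144K^2)$, and $a=\rho_0b$.
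\item For $\omega\in\Omega=\{-1,0,1\}^d$, let $a_\omega$ and $b_\omega$ be the fractions of its coordinates equal to $1$ and $-1$. Let
\[
 \Omega^\circ=\{\,\omega:|a_\omega-a|\le\eta a,\ |b_\omega-b|\le\eta b\,\}.
\]
By the law of large numbers we can fix $d$ with $\mu(\Omega^\circ)\ge1-\delta$.
\item $s\ge4\cdot3^d/(\xi\delta)^2$ is an integer such that every $s\mu(\omega)$ is an integer.
\end{enumerate}

\paragraph{Ground set and objective.}
Let $M=\max\{K,\lceil mp^{-ms}\rceil\}$ and
\[
 E=\{\,(i,l,\omega,t): i\in[M],\ l\in[m],\ \omega\in\Omega^\circ,\ t\in[s\mu(\omega)]\,\}.
\]
We call $i$ the \emph{label} of the element.
Fixing $i$ gives a \emph{group}, fixing $l$ gives a \emph{copy}, fixing $(l,\omega)$ gives a \emph{column}, and fixing $(i,l,\omega)$ gives a \emph{cell}.
The objective is
\[
 f(X)=\bigl|\{\,(l,\omega,t):(i,l,\omega,t)\in X\text{ for some }i\,\}\bigr|,
\]
which is the rank function of a partition matroid.
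Every group has the maximum value $ms\mu(\Omega^\circ)\ge(1-\delta)ms$.

\paragraph{Templates.}
Let $\mathcal L=\{U\subseteq[M]:|U|<K\}\cup\{[M]\}$.
A \emph{template} is a map $F\colon\Omega\to\mathcal L$ such that
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item if $\omega\le\omega'$, then $F(\omega)\subseteq F(\omega')$; and
\item if $\omega+\omega'\le0$, $i\in F(\omega)$, and $i'\in F(\omega')$, then $i=i'$.
\end{enumerate}
A template will specify which labels may be used in the columns of one copy.
For $U\subseteq[M]$ and $i\in[M]$, let
\[
 \varphi(U)=\min\{|U|/K,\,1\},\qquad \psi_i(U)=\min\{1[i\in U]+|U|/K,\,1\}.
\]
These functions are monotone and submodular.
The \emph{size} $\sigma(F)$ and the \emph{profile} $x(F)\in[0,1]^M$ of a template are
\[
 \sigma(F)=\sum_{\omega\in\Omega^\circ}\mu(\omega)\varphi(F(\omega)),\qquad
 x_i(F)=\sum_{\omega\in\Omega^\circ}\mu(\omega)\psi_i(F(\omega)).
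\]
For $u\in\mathbb{R}^M$, define the penalty
\[
 h(u)=\min\{\,z^2+\|w\|^2: z\in\mathbb{R},\ w\in\mathbb{R}^M,\ u\le z\one+w\,\},
\]
where $\one$ is the all-ones vector and the norm is Euclidean.
It is nondecreasing and convex.
Since $z+w_i\le\sqrt{2(z^2+\|w\|^2)}$, we have
\begin{equation}\label{eq:coordinate}
 u_i\le\sqrt{2h(u)}\qquad(i\in[M]).
\end{equation}
For a probability vector $\lambda$ on $[M]$, let
\[
 \cost(F,\lambda)=\sigma(F)+h(x(F)-\lambda).
\]
The choice $z=1$, $w=0$ shows that $0\le\cost(F,\lambda)\le2$.

\paragraph{Feasible domain.}
A set $X\subseteq E$ belongs to $\D_{\mathrm{sub}}$ if it has a \emph{certificate}, that is, templates $F_1,\dots,F_m$ and a probability vector $\lambda$ such that
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item $\sum_{l=1}^m\cost(F_l,\lambda)\le2m/K$; and
\item in each column $(l,\omega)$, the set $X$ uses at most $2K$ labels, all of them in $F_l(\omega)$.
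\end{enumerate}
This domain is hereditary.
Group $i$ is feasible: take $F_l\equiv\{i\}$ and $\lambda_i=1$, so that $\sigma(F_l)\le1/K$ and $x(F_l)-\lambda\le\one/K$.
A feasible set has at most $2Ks$ elements in each copy.
Thus the rank is $\Theta(m)$.

\begin{lemma}\label{lem:map-sub}
For some constant $\alpha\in(0,\rho]$, the domain $\D_{\mathrm{sub}}$ admits an $(\alpha,\alpha/\rho)$-uniform exchange map.
\end{lemma}

We now bound the value of a cheap template.
Call a label $i$ \emph{heavy} for $\lambda$ if $\lambda_i>\delta$, and \emph{light} otherwise.
There are at most $1/\delta$ heavy labels.

\begin{lemma}\label{lem:value}
Suppose that $\cost(F,\lambda)\le2/(\xi K)$, and define $v\colon\Omega\to[0,1]$ by
\[
 v(\omega)=\begin{cases}
 0,&F(\omega)=\emptyset,\\
 p,&F(\omega)=\{i\}\text{ for a heavy label }i,\\
 1,&\text{otherwise}.
 \end{cases}
\]
Then $\E[v]\le\tau+\xi$.
\end{lemma}

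\begin{proof}
Let $(\omega,\omega')$ be a random opposed pair, and let $B$ be the event that $F(\omega)=F(\omega')=\{i\}$ for some light $i$.
We first show that $\P(B)\le\xi^2$.

By (P3), the cost is at most $\delta^2/2$.
Thus $\sigma(F)\le\delta$, and \eqref{eq:coordinate} gives $x_i(F)\le\lambda_i+\delta\le2\delta$ for light $i$.
Let $\pi_i=\mu\{\omega\in\Omega^\circ:i\in F(\omega)\ne[M]\}$.
Then $\pi_i\le x_i(F)$ and $\sum_i\pi_i\le K\sigma(F)\le2/\xi$.
Partition the light labels greedily into classes, closing a class as soon as its total $\pi$-weight reaches $2\delta$.
Each class has weight at most $4\delta$, and there are at most $1/(\xi\delta)+1\le2/(\xi\delta)$ classes.

For a class $I$, the set $W_I=\{\omega\in\Omega:F(\omega)\cap I\ne\emptyset\}$ is upward closed by (T1).
The vectors in $\Omega^\circ$ with $F(\omega)=[M]$ have measure at most $\sigma(F)$, so
\[
 \mu(W_I)\le4\delta+\sigma(F)+\mu(\Omega\setminus\Omega^\circ)\le6\delta.
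\]
On $B$, both vectors lie in the same $W_I$.
Lemma~\ref{lem:small} and (P2) give
\[
 \P(B)\le\frac{2}{\xi\delta}(6\delta)^{1+\rho_0/4}\le\xi^2.
\]

Next, writing $v=v(\omega)$ and $v'=v(\omega')$, we claim that
\begin{equation}\label{eq:pointwise}
 vv'+\rho_0\frac{v^2+v'^2}{2}\le(1+\rho_0)\left(\tau\,\frac{v+v'}2+1[B]\right).
\end{equation}
If one of $v,v'$ is zero, this follows from $\rho_0\le(1+\rho_0)\tau$.
Otherwise, (T2) implies $F(\omega)=F(\omega')=\{i\}$ for some $i$.
If $i$ is heavy, \eqref{eq:pointwise} reduces to $p^2\le\tau p$.
If $i$ is light, then $B$ occurs and the left side equals $1+\rho_0$.

Taking expectations in \eqref{eq:pointwise} and applying Lemma~\ref{lem:hoffman}, we obtain $\E[v]^2\le\tau\E[v]+\xi^2$.
Hence $\E[v]\le\tau+\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The exchange map is given by Lemma~\ref{lem:map-sub}.
Apply Lemma~\ref{lem:groups} with $\theta=\xi\delta$ and $n=3^d$, where the parts of a group are its intersections with the copies.
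Suppose that the event of that lemma occurs.
Then $\OPT\ge(1-\delta)ms$.

Let $X$ be any feasible set, with certificate $(F_1,\dots,F_m,\lambda)$.
Define $v_l$ from $F_l$ and $\lambda$ as in Lemma~\ref{lem:value}.
By (D1), at most $\xi m$ templates have cost greater than $2/(\xi K)$.
Therefore $\sum_l\E[v_l]\le(\tau+2\xi)m$.

The objective is additive over the columns.
Column $(l,\omega)$ contributes at most $s\mu(\omega)v_l(\omega)$ to $f(X\cap A\cap Q)$, except possibly when $F_l(\omega)=\{i\}$ for a heavy label $i$ whose group meets $Q$.
In that case the additional contribution is at most $\max\{|A\cap C|-p|C|,0\}$, where $C$ is the cell $(i,l,\omega)$.
These additional contributions sum to at most $\xi\delta ms$ for each of the at most $1/\delta$ heavy labels.
Hence $\ALG\le(\tau+3\xi)ms$.
Since $\delta\le\xi\le1/10$,
\[
 \frac{\ALG}{\OPT}\le\frac{\tau+3\xi}{1-\delta}\le\tau+5\xi\le\max\left\{p,\frac{\rho}{1+\rho}\right\}+\epsilon.\qedhere
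\]
\end{proof}

\subsection{Optimal Approximation Factors}

The matching strategy is that of Maehara and Yamaguchi.
We recall its analysis in expectation, which rests on the following inequalities.

\begin{lemma}[{\cite[Lemmas~3.1, 3.3, and 3.5]{my}}]\label{lem:my}
Let $f$ be normalized, monotone, and submodular.
Then $\E[f(Y\cap A)]\ge pf(Y)$ for every fixed $Y$.
If $X'$ is the result of an $(\alpha,\beta)$-uniform exchange map between $X$ and $Y$, then
\[
 \E[f(X')]-f(X)\ge\alpha f(Y)-\beta'f(X)
\]
with $\beta'=\alpha+\beta$. If $f$ is linear, this holds with $\beta'=\max\{\alpha,\beta\}$.
\end{lemma}

\begin{proof}[Proof of Corollaries~\ref{cor:exact} and~\ref{cor:half}]
By slowing down, we may assume $\alpha/\beta=\rho$ and $\beta'\le1$.
After $t$ rounds, let $X_t$ be a best feasible set of elements known to be active, and let $Y_t$ be a best feasible set containing no element known to be inactive.
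The next round queries $Y_t$.
Note that $f(Y_t)\ge\OPT$.

Form $R\subseteq Y_t\setminus X_t$ by taking the newly queried active elements, and each previously queried element independently with probability $p$.
Given the history, $R$ has the distribution required by the exchange map, and the exchanged set consists of elements known to be active.
Lemma~\ref{lem:my} yields $\E[f(X_{t+1})]\ge(1-\beta')\E[f(X_t)]+\alpha\E[\OPT]$, and so
\[
 \E[f(X_N)]\ge\frac{\alpha}{\beta'}\bigl(1-(1-\beta')^N\bigr)\E[\OPT].
\]
The first round alone gives $\E[f(X_1)]\ge pf(Y_0)\ge p\,\E[\OPT]$.
Thus every factor below those in Corollary~\ref{cor:exact} is attainable.

Conversely, on the event of Lemma~\ref{lem:groups}, $\OPT$ equals $\max_{X\in\D}f(X)$ in both of our constructions.
This event has probability tending to one.
The bounds of Theorems~\ref{thm:linear} and~\ref{thm:main} therefore also hold for $\E[\ALG]/\E[\OPT]$, up to an additive $o(1)$ as $m\to\infty$.
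This proves Corollary~\ref{cor:exact}.
For Corollary~\ref{cor:half}, take the domains of Theorem~\ref{thm:main} with $\rho=1-\epsilon/2$ and error $\epsilon/2$, and use the strategy above for linear objectives.
\end{proof}

\section{Construction of Uniform Exchange Maps}\label{sec:maps}

Both maps follow the same plan.
When the two sets are far apart, we make many independent local changes that leave slack in the budget on average, and apply Chebyshev's inequality.
When they are close, we make all changes that affect the budget at once.

\subsection{Volume Discounts}

We use the notation of Section~\ref{sec:linear}.

\begin{proof}[Proof of Lemma~\ref{lem:map-linear}]
Let $q'=p^s$, $q=(1-\eta)^3\rho_0q'$, and $L=\lceil2/(\eta^3q^2)\rceil$.
Fix $X,Y\in\D_{\mathrm{lin}}$ and let $u=|\widehat Y\setminus\widehat X|$.
In both cases below, we first add the elements of $R$ that lie in cells of $\widehat X\cap\widehat Y$.
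This does not change the price, and adds each element of $Y\setminus X$ in those cells with probability $p$.

\smallskip\noindent\emph{Case 1: $u<L$.}
Release the part of $Y$ in the cells of $\widehat Y\setminus\widehat X$ with probability $p^{sL}$.
If it is released, add it and delete everything in the cells of $\widehat X\setminus\widehat Y$.
The cells in use are then contained in $\widehat X$ or in $\widehat Y$.
We obtain a $(p^{sL},p^{sL})$-uniform map.

\smallskip\noindent\emph{Case 2: $u\ge L$.}
For each cell $C\in\widehat Y\setminus\widehat X$, release and add $Y\cap C$ with probability $q$.
For each cell $C\in\widehat X\setminus\widehat Y$, delete $X\cap C$ with probability $q'$.
All these choices are independent.

Suppose that a group has $z$ cells in $\widehat X$, of which $z'<z$ also lie in $\widehat Y$.
Give each of the other $z-z'$ cells the weight $g'(z)\le1$.
By concavity, deleting some of them lowers the price by at least their total weight.
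By \eqref{eq:slope} and $g(z')\ge z'g(z)/z$, we also have $(z-z')g'(z)\ge(1-\eta)(g(z)-g(z'))$.
Let $W$ be the total weight over all groups, and let $V=\rho_0m-\Phi(\widehat X)\ge0$ be the unused budget.
Then
\[
 W+V\ge(1-\eta)\bigl(\rho_0m-\Phi(\widehat X\cap\widehat Y)\bigr)
 \ge(1-\eta)\bigl(\Phi(\widehat Y)-\Phi(\widehat X\cap\widehat Y)\bigr)\ge(1-\eta)^2\rho_0u,
\]
so $qu\le(1-\eta)q'(W+V)$.

Let $Z$ be the number of added cells minus the weight of the deleted cells.
An added cell raises the price by at most one, so the result is feasible if $Z\le V$.
We have
\[
 \E[Z]-V\le qu-q'(W+V)\le-\eta q'(W+V),\qquad
 \mathrm{Var}(Z)\le qu+q'W\le2q'(W+V).
\]
Chebyshev's inequality gives $\P(Z>V)\le2/(\eta^2q'(W+V))\le2/(\eta^2qu)\le\eta q$.
If $Z>V$, we return $X$ instead.
The map is $((1-\eta)q,q')$-uniform, and its uniformity is $(1-\eta)^4\rho_0\ge\rho$.

\smallskip
Slowing down the maps of the two cases to a common constant $\alpha\le\rho$ completes the proof.
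\end{proof}

\subsection{Intersecting Templates}

We use the notation of Section~\ref{sec:sub}.
For $U,V\in\mathcal L$, let $U\vee V$ be $U\cup V$ if $|U\cup V|<K$, and $[M]$ otherwise.
Each of $\varphi$ and $\psi_i$ takes the same value on $U\vee V$ as on $U\cup V$.
For templates $F,G$ and $j\in[d]$, define
\[
 (F*_jG)(\omega)=\begin{cases}
 F(\omega)\vee G(\omega),&\omega_j=1,\\
 F(\omega),&\omega_j=0,\\
 F(\omega)\cap G(\omega),&\omega_j=-1.
 \end{cases}
\]

\begin{lemma}\label{lem:closed}
$F*_jG$ is a template.
\end{lemma}

\begin{proof}
The three expressions lie in $\mathcal L$ and are monotone in $F(\omega)$ and $G(\omega)$.
Moreover, $U\cap V\subseteq U\subseteq U\vee V$.
This gives (T1).

For (T2), let $\omega+\omega'\le0$, $i\in(F*_jG)(\omega)$, and $i'\in(F*_jG)(\omega')$.
If $\omega_j,\omega_j'\le0$, then $i\in F(\omega)$ and $i'\in F(\omega')$, so $i=i'$.
Otherwise, by symmetry, $\omega_j=1$ and $\omega'_j=-1$.
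Then $i'\in F(\omega')\cap G(\omega')$.
Applying (T2) to both $F$ and $G$ gives $F(\omega)\cup G(\omega)\subseteq\{i'\}$.
Since $K\ge2$, it follows that $i=i'$.
\end{proof}

The penalty is smooth in the following sense, with no dependence on $M$.

\begin{lemma}\label{lem:smooth}
Let $u\in\mathbb{R}^M$ be fixed, and let $Z=z\one+w$, where $(z,w)$ is random with finite range.
Then $\E[h(u+Z)]\le h(u+\E[Z])+\E[z^2+\|w\|^2]$.
\end{lemma}

\begin{proof}
Let $(z_0,w_0)$ attain the minimum for $u+\E[Z]$.
Then $(z_0+z-\E[z],\,w_0+w-\E[w])$ is admissible for $u+Z$.
The expected value of this choice is $z_0^2+\|w_0\|^2+\mathrm{Var}(z)+\E[\|w-\E[w]\|^2]$.
\end{proof}

The next lemma says that a random exchange of templates is strictly cheaper, on average, than linear interpolation.
Let $\gamma=(a+b)/2$ and
\[
 \dist(F,G)=\mu\{\omega\in\Omega^\circ:F(\omega)\ne G(\omega)\}.
\]

\begin{lemma}\label{lem:drift}
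Let $F,G$ be templates, let $\lambda,\nu$ be probability vectors, and let $q\in(0,1]$.
With probability $q$ let $F'=F*_jG$ for a uniformly random $j\in[d]$, and otherwise let $F'=F$.
Put $\lambda'=(1-q\gamma)\lambda+q\gamma\nu$.
Then
\[
 \E[\cost(F',\lambda')]\le(1-q\gamma)\cost(F,\lambda)+q\gamma\,\cost(G,\nu)-\frac{q(b-a)}{8K}\dist(F,G).
\]
\end{lemma}

\begin{proof}
Write $D=\dist(F,G)$ and $\kappa=(b-a)/4$.
Fix $\omega\in\Omega^\circ$, and let $U=F(\omega)$ and $V=G(\omega)$.
By (P1) we have $\eta b\le\kappa$, so $a_\omega\le\gamma-\kappa$ and $b_\omega\ge\gamma+\kappa$.
For $\psi\in\{\varphi,\psi_1,\dots,\psi_M\}$, monotonicity and submodularity give
\begin{align*}
 \frac{\E[\psi(F'(\omega))]-\psi(U)}{q}
 &=a_\omega\bigl(\psi(U\cup V)-\psi(U)\bigr)-b_\omega\bigl(\psi(U)-\psi(U\cap V)\bigr)\\
 &\le(\gamma-\kappa)\bigl(\psi(V)-\psi(U\cap V)\bigr)-(\gamma+\kappa)\bigl(\psi(U)-\psi(U\cap V)\bigr)\\
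 &=\gamma\bigl(\psi(V)-\psi(U)\bigr)-\kappa\bigl(\psi(U)+\psi(V)-2\psi(U\cap V)\bigr).
\end{align*}
The last bracket is nonnegative.
If $\psi=\varphi$ and $U\ne V$, it is at least $1/K$, because $\varphi$ is strictly increasing on $\mathcal L$ and takes values in $\mathbb{Z}/K$.
Summing over $\Omega^\circ$ with weights $\mu(\omega)$, we get
\begin{align}
 \E[\sigma(F')]&\le(1-q\gamma)\sigma(F)+q\gamma\,\sigma(G)-\frac{q(b-a)}{4K}D,\label{eq:size}\\
 \E[x(F')]&\le(1-q\gamma)x(F)+q\gamma\,x(G).\label{eq:profile}
\end{align}

We next bound the fluctuation of the profile.
Let
\[
 D_j=\mu\{\omega\in\Omega^\circ:F(\omega)\ne G(\omega),\ \omega_j\ne0\}.
\]
Then $D_j\le a+b\le2b$, and the average of $D_j$ over $j$ is at most $(1+\eta)(a+b)D\le3bD$.
Within $\Omega^\circ$, the templates $F*_jG$ and $F$ differ on a set of measure at most $D_j$.
For each $U\in\mathcal L$, including $U=[M]$, the vector $(\psi_i(U)-\varphi(U))_{i\in[M]}$ has entries in $[0,1]$, fewer than $K$ of which are nonzero.
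By the triangle inequality,
\[
 x(F*_jG)-x(F)=z_j\one+w_j\qquad\text{with}\quad|z_j|\le D_j,\quad\|w_j\|\le\sqrt{2K}\,D_j,
\]
where $z_j=\sigma(F*_jG)-\sigma(F)$.
Hence $x(F')-x(F)=z\one+w$ for a random pair $(z,w)$ with
\[
 \E[z^2+\|w\|^2]\le\frac qd\sum_{j=1}^d3KD_j^2\le18qKb^2D\le\frac{q(b-a)}{8K}D,
\]
where the last step uses (P4).
Lemma~\ref{lem:smooth}, \eqref{eq:profile}, and the monotonicity and convexity of $h$ now yield
\[
 \E[h(x(F')-\lambda')]\le(1-q\gamma)h(x(F)-\lambda)+q\gamma\,h(x(G)-\nu)+\frac{q(b-a)}{8K}D .
\]
Adding \eqref{eq:size} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:map-sub}]
Define the constants
\[
 q=p^{2Ks},\qquad \zeta=\frac{q(b-a)a^d}{8K},\qquad L=\left\lceil\frac1{\zeta^2\eta qa}\right\rceil.
\]
Let $X$ and $Y$ have certificates $(F_1,\dots,F_m,\lambda)$ and $(G_1,\dots,G_m,\nu)$.
Write $X_l$ and $Y_l$ for their parts in copy $l$, and recall that $|Y_l|\le2Ks$.
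Let $\Delta=\{l:\dist(F_l,G_l)>0\}$.
Every vector has measure at least $a^d$, so $\dist(F_l,G_l)\ge a^d$ for $l\in\Delta$, while $F_l=G_l$ on $\Omega^\circ$ for $l\notin\Delta$.

\smallskip\noindent\emph{Case 1: $|\Delta|<L$.}
For each $l\notin\Delta$, release $Y_l$ with probability $q^L$, and replace $X_l$ by $Y_l$ if it is released.
Also release $\bigcup_{l\in\Delta}Y_l$ with probability $q^L$, and on that event replace $X_l$ by $Y_l$ for all $l\in\Delta$.
If this last event occurs, the certificate of $Y$ certifies the result.
Otherwise the certificate of $X$ does.
We obtain a $(q^L,q^L)$-uniform map.

\smallskip\noindent\emph{Case 2: $|\Delta|\ge L$.}
Independently for each $l\in[m]$, release $Y_l$ with probability $q$.
If it is not released, keep $X_l$ and put $F_l'=F_l$.
If it is released, draw a fresh uniform $j\in[d]$, put $F'_l=F_l*_jG_l$, and fill each column $(l,\omega)$ with the restriction to that column of the following set.
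\begin{center}
\begin{tabular}{l|ccc}
\toprule
 &$\omega_j=1$&$\omega_j=0$&$\omega_j=-1$\\ \midrule
 $F_l(\omega)\ne[M]$ and $G_l(\omega)\ne[M]$&$X\cup Y$&$X$&$X\cap Y$\\
 $G_l(\omega)=[M]$&$Y$&$X$&$X$\\
 $F_l(\omega)=[M]$ and $G_l(\omega)\ne[M]$&$X$&$X$&$Y$\\
\bottomrule
\end{tabular}
\end{center}
The resulting set $X'$ satisfies $X\cap Y\subseteq X'\subseteq X\cup R$.

We check (D2) for $X'$ and the maps $F'_l$, which are templates by Lemma~\ref{lem:closed}.
In the first row, fewer than $2K$ labels are used, and they lie in $F'_l(\omega)$ by definition.
In the other two rows, $F'_l(\omega)=F_l(\omega)$ wherever the entry is $X$, and $F'_l(\omega)=G_l(\omega)$ wherever it is $Y$.
So (D2) always holds.

For (D1), use the deterministic vector $\lambda'=(1-q\gamma)\lambda+q\gamma\nu$, and let $Z=\sum_l\cost(F'_l,\lambda')$.
Lemma~\ref{lem:drift} and (D1) for $X$ and $Y$ give
\[
 \E[Z]\le2m/K-\zeta|\Delta|.
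\]
The summands of $Z$ are independent and lie in $[0,2]$.
Those with $l\notin\Delta$ are deterministic, since $F'_l=F_l$ on $\Omega^\circ$ for such $l$.
Thus $\mathrm{Var}(Z)\le|\Delta|$, and Chebyshev's inequality gives
\[
 \P(Z>2m/K)\le\frac{1}{\zeta^2|\Delta|}\le\eta qa .
\]
The exchange map returns $X'$ if $Z\le2m/K$, and $X$ otherwise.
Its result is always feasible.

By the table, an element of $Y\setminus X$ in column $(l,\omega)$ is added with probability at least
\[
 q\min\{a_\omega,b_\omega\}-\eta qa\ge(1-2\eta)qa,
\]
and an element of $X\setminus Y$ in that column is deleted with probability at most
\[
 q\max\{a_\omega,b_\omega\}\le(1+\eta)qb.
\]
By (P1), the uniformity is at least $\rho$.

\smallskip
None of $q,a,b,\eta,L$ depends on $m$ or $M$.
Slowing down the maps of the two cases to $\alpha=\min\{\rho,\,q^L,\,(1-2\eta)qa\}$ completes the proof.
\end{proof}

\end{document}
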